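# Learning Voting Trees by Voting Trees Is NP-Hard, Even with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting trees with polynomially many leaves can be PAC-learned from polynomially many examples. We show that, unless NP = RP, no polynomial-time algorithm that outputs a voting tree learns them under every distribution. This holds even if the algorithm may choose the shape of its tree, query the target on arbitrary tournaments, and err almost half of the time. The cause is an exponential gap. For some constant $\kappa>0$, given a voting tree in compressed form and a distribution, it is NP-hard to tell whether the tree is equivalent to one with $n$ leaves, or whether every tree with at most $2^{n^\kappa}$ leaves agrees with it with probability at most $1/2+2^{-n^\kappa}$. Without queries, learning is hard even when the target is a single ordering of the alternatives. Three voters suffice for both hard distributions.

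## Introduction

Many collective decisions are reached through a series of votes between two alternatives. The outcome depends on the voters only through their majority relation, and it depends heavily on how the votes are arranged. It is therefore natural to ask whether a computer can find an arrangement that behaves as we wish.

### Tournaments and Voting Trees

Let $A$ be a set of $m$ alternatives. A *tournament* on $A$ specifies, for every two distinct alternatives, which one beats the other. We write $x\succ y$ when $x$ beats $y$. An odd number of voters, each ranking $A$, induce a tournament by majority. A *voting rule* maps tournaments to alternatives.

A *voting tree* is a binary tree whose leaves carry alternatives, with repetitions and omissions allowed. Each internal node holds a match between the winners of its two children, and the winner at the root is elected. The simplest example is an *agenda*. Here all the alternatives are listed once, the first meets the second, the winner meets the third, and so on.

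### Designing Voting Trees by Learning

Procaccia, Zohar, Peleg and Rosenschein (2007; 2009) proposed to design voting trees by learning. A designer can name the desired winner of any tournament, but has only an unwieldy description of the rule. A learning algorithm should convert it into a concise tree.

They proved that polynomially many examples suffice when the rule has a tree of polynomial size. They also showed that TREE-SAT, the problem of completing a partly labeled tree of given shape to fit given examples, is NP-complete. Their experiments suggested that chain-shaped trees are much easier to fit than balanced ones.

This leaves open whether the design method can be made efficient. A learner need not accept a prescribed shape or prescribed labels. It can use a tree far larger than the smallest one, and it can make some mistakes. It can also question the designer, or read the unwieldy description itself.

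Our main result, Theorem 2, shows that all of these freedoms together do not suffice in the worst case, unless NP = RP, provided that the output is a voting tree. On the way we prove Theorem 1, which concerns random examples only. For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish data labeled perfectly by an agenda from data on which every tree with at most $2^{m^{1-\eta}}$ leaves is almost always wrong.

### Related Work

The closest earlier result is the theorem on TREE-SAT just described. It gives no gap in size or accuracy, and it does not cover queries. Scoring rules, by contrast, are efficiently learnable (Procaccia et al. 2009). Caragiannis and Fehrs (2022) found low sample complexity together with computational hardness for approval-based committee rules.

Hardness of learning with a prescribed type of hypothesis goes back to Pitt and Valiant (1988). Pitt and Warmuth (1993) obtained an arbitrary polynomial size gap for finite automata, but automata become learnable with queries (Angluin 1987). NP-hardness in the presence of queries is more difficult, because the reduction must answer them without knowing a witness. Feldman (2006) proved it for DNF, with inverse-polynomial error. Koch, Strassle and Tan (2023; 2024) proved it for decision trees, with small constant error and hypotheses larger than the target by any constant factor. For voting trees we obtain an exponential size gap and error close to $1/2$.

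We use three known ideas. Iglesias, Ince and Loh (2014) showed that voting trees can do arithmetic on a majority cycle, and our Boolean gates are a simple instance of this. Lemma 6 builds on Moulin's (1986) observation that, if a set is treated uniformly by all other alternatives, the matches inside it do not affect whether the winner belongs to it. Lemma 3 uses the counting of light edges of Sleator and Tarjan (1983).

## Preliminaries

We write $|t|$ for the number of leaves of a tree $t$, and $t(T)$ for its winner in a tournament $T$. A *subtree* consists of a node and all its descendants, and the *value* of a node is the winner of its subtree. A *compressed tree* is a voting tree stored as a directed acyclic graph, so that identical subtrees may be shared. It can be evaluated in time polynomial in its stored size.

The tree $t\cdot t'$ holds a match between the winners of $t$ and $t'$. Products associate to the left. In $t\cdot S_1\cdots S_k$ we call the trees $S_p$ *challengers*, and the running winner the *incumbent*. If $W$ is the sequence $S_1,\dots,S_k$, we also write $t\cdot W$. For example, $t\cdot cab$ means $((t\cdot c)\cdot a)\cdot b$. We use the same terms for an upward path in a tree, whose challengers are the subtrees hanging off it.

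**Definition 1.** A *tree learner* receives $A$, $n$, $\epsilon$, $\delta$ and independent examples $(T,F(T))$. Here $T$ is drawn from an unknown distribution $D$, and $F$ is represented by a tree with at most $n$ leaves. For all such $F$ and $D$, with probability at least $1-\delta$, it must output a voting tree $t$, written out in full, with $\Pr_{T\sim D}[t(T)\ne F(T)]\le\epsilon$. It is *efficient* if its running time is polynomial in $m$, $n$, $1/\epsilon$ and $1/\delta$. A learner *with queries* may also ask for $F(T)$ at any tournament $T$.

At most $m^n n!$ rules have a tree with at most $n$ leaves (Procaccia et al. 2007, Lemma 2). By a union bound, it therefore suffices to find any such tree that is consistent with $\lceil\epsilon^{-1}\ln(m^n n!/\delta)\rceil$ examples. We also use the fact that NP ⊆ BPP implies NP = RP (Ko 1982).

## Layered Tournaments

Let $\varphi$ be a 3-CNF formula with $V$ variables and $M$ clauses. Each clause is a nonempty set of literals of distinct variables. By repeating clauses we assume that $M$ is a power of two.

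For a power of two $q$, let $\psi$ be the conjunction of $q$ copies of $\varphi$ on disjoint variables, and number the variables of $\psi$. A uniformly random clause $C$ of $\psi$ has two properties.

- **(D1)** Any fixed variable occurs in $C$ with probability at most $1/q$.
- **(D2)** If $\varphi$ is unsatisfiable, any fixed assignment falsifies $C$ with probability at least $1/M$.

The alternatives are divided into *layers* $B_0,\dots,B_{L+1}$, and the members of $B_i$ have *level* $i$. We write $B_{\le i}$ and $B_{<i}$ for the corresponding unions of layers. Each of $B_1,\dots,B_L$ is a copy of the set of literals of $\psi$. The layers $B_0$ and $B_{L+1}$ are ordered sets, specified later.

Choose sets $C_i\subseteq B_i$, where $C_1,\dots,C_L$ are clauses of $\psi$. In all probability statements these $L$ clauses are independent and uniform. Members of the sets $C_i$ are *open*, and all other alternatives are *closed*.

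The *base order* lists the layers by increasing level. Within $B_i$, for $1\le i\le L$, it lists the literals by the number of their variable. If one of the two literals of a variable is open, it comes second. Otherwise the positive literal comes first. Thus the first literal of each pair is always closed.

**Definition 2.** In the *layered tournament*, earlier alternatives beat later ones, except that every member of $C_{i+1}$ beats every member of $C_i$, for $0\le i\le L$.

Two facts are immediate.

- **(L1)** A closed alternative beats everything after it. In particular, if the earliest leaf label of a tree is closed, it wins the tree.
- **(L2)** If $z\succ y$, then the level of $z$ exceeds that of $y$ by at most one. If it does exceed it, both are open.

**Lemma 1.** *Every layered tournament is induced by three voters, the third of whom ranks $C_{L+1}$ first.*

*Proof.* Voter 1 takes the base order and, for each even $i$, moves $C_i$ to just after layer $i+1$ (to the end, if $i=L+1$), keeping its internal order. Voter 2 does the same for odd $i$. Voter 3 ranks $C_{L+1},C_L,\dots,C_0$, followed by the closed alternatives.

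Voter 3 and the voter who moves $C_i$ both prefer $C_{i+1}$ to $C_i$. If $u\in C_i$ precedes a closed alternative $d$, then voter 3 and the one of voters 1 and 2 who does not move $C_i$ both prefer $u$ to $d$. On every remaining pair, voters 1 and 2 follow the base order. ∎

An incumbent can rise through the layers only by way of open literals. A satisfying assignment supplies an open literal in every layer, whatever the clauses are. The next lemma is a converse, and it allows challengers of any size.

**Lemma 2.** *Let $1\le i\le L$, and let $S_1,\dots,S_k$ be trees whose leaves all have level at least $i$. There is an assignment $\alpha$, depending only on $i$ and these trees, with the following property. If $\alpha$ falsifies $C_i$, then for every $y\in B_{<i}$ the winner of $y\cdot S_1\cdots S_k$ has level at most $i$.*

*Proof.* For a tree with a leaf in $B_i$, its *first variable* is the lowest-numbered variable occurring in its leaves of level $i$. For each variable $x$ that is the first variable of some $S_p$, let $S(x)$ be the last such challenger. Let $\alpha$ make true a literal of $x$ that occurs at level $i$ in $S(x)$. Set the remaining variables arbitrarily.

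Suppose $\alpha$ falsifies $C_i$. The earliest leaf label of $S(x)$ is either the true literal of $x$ or the first literal of its pair. In both cases it is closed. By (L1), $S(x)$ is won by a closed literal of $x$ in $B_i$.

If the incumbent always stays below level $i$, we are done. Otherwise, let $S_p$ be the first challenger after which it has level at least $i$. By (L2), $S_p$ is won by an open member of $B_i$, which becomes the incumbent. Let $x$ be the lowest of the first variables of $S_p,\dots,S_k$. Then $S(x)=S_{p'}$ for some $p'\ge p$. In fact $p'>p$, since the winner $d$ of $S(x)$ is closed.

The incumbent that meets $d$ is a leaf label of $S_p,\dots,S_{p'-1}$. The only such label that can precede $d$ is the other literal of $x$ in $B_i$, and if it precedes $d$ it is closed. So after this match the incumbent is a closed literal of $x$ in $B_i$. All leaf labels of later challengers come after it, and it wins by (L1). ∎

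Challengers with leaves of lower level can get around Lemma 2. However, a tree needs exponentially many leaves to place many such challengers on every relevant path.

**Lemma 3.** *Suppose $\varphi$ is unsatisfiable and $0\le j<j+w\le L$. Let $t$ be a tree with $|t|\le2^r$ that has a leaf in $B_{\le j}$. There is an event $\mathcal E$, determined by $C_{j+1},\dots,C_{j+w}$, such that*
$$\Pr[\mathcal E]\le \frac1q+\frac{(r+1)(M+1)}{w}$$
*and, whatever the other sets $C_i$ are, the winner of $t$ has level greater than $j+w$ only if $\mathcal E$ occurs.*

*Proof.* Call a subtree *low* if it has a leaf in $B_{\le j}$. Descend from the root, always into a low child, choosing one with the fewest leaves when both are low. The path ends at a leaf in $B_{\le j}$. It has at most $r$ low challengers, since at each of them the descent at least halves the number of leaves.

The low challengers cut the others into $g\le r+1$ *runs*, some possibly empty. Number the runs $1,\dots,g$ starting from the root. Within a run, "last" refers to the order of play.

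For a run $\gamma$ and $j<i\le j+w$, its *$i$-tail* is its longest final segment with no leaf in $B_{<i}$. Let $\alpha_{\gamma,i}$ be the assignment that Lemma 2 gives for this segment.

We define $\mathcal E$ by revealing clauses from the top down. Put $h_1=j+w$, and for $\gamma=1,\dots,g$ proceed as follows.

1. For $i=h_\gamma,h_\gamma-1,\dots$, reveal $C_i$, until $\alpha_{\gamma,i}$ falsifies $C_i$. If an index $i\le j$ is reached first, stop and declare that $\mathcal E$ occurs.
2. Let $i$ be the index found. Suppose the $i$-tail is not the whole run. Let $S$ be the challenger just before it, and let $\lambda$ be the least level of a leaf of $S$. Then $j<\lambda<i$. Reveal $C_\lambda$ and stop. Declare that $\mathcal E$ occurs exactly when the first variable of $S$ in layer $\lambda$ occurs in $C_\lambda$.
3. Otherwise put $h_{\gamma+1}=i-2$ and continue.

If all runs are processed without stopping, $\mathcal E$ does not occur.

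In step 2 the clause $C_\lambda$ has not been revealed before. By (D1), step 2 declares $\mathcal E$ with probability at most $1/q$. By (D2), each execution of step 1 reveals at most $M$ clauses in expectation, and step 3 skips one index. Step 1 declares $\mathcal E$ only after all $w$ indices have been revealed or skipped. By Markov's inequality, this has probability at most $(r+1)(M+1)/w$.

Now suppose that the winner of $t$ has level greater than $j+w$. We claim that whenever the procedure reaches run $\gamma$, the incumbent at the end of that run has level greater than $h_\gamma$. This holds for $\gamma=1$.

Assume it for $\gamma$, and suppose that step 1 finds an index $i\le h_\gamma$. By Lemma 2, the incumbent already has level at least $i$ when the $i$-tail begins.

If step 2 applies, the incumbent has level greater than $\lambda$ right after its match with $S$. By (L1), $S$ cannot be won by a closed member of $B_\lambda$. Hence the earliest leaf label of $S$ is open, and $\mathcal E$ is declared.

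If step 3 applies, the incumbent has level at least $i>j$ when the run begins. So this is not the bottom run, and a low challenger precedes it. By (L2), the incumbent before that challenger has level at least $i-1>h_{\gamma+1}$. This proves the claim, and shows that the procedure can end only by declaring $\mathcal E$. ∎

## Learnability of Agendas

There are only $m!$ agendas, so few examples are needed to learn one. Nevertheless, it is hard to find any tree that imitates an agenda even weakly.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $\xi>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$, it outputs a set of $m$ alternatives and a circuit that samples pairs $(T,z)$, where $T$ is induced by three voters, such that:*

1. *If $\varphi$ is satisfiable, some agenda elects $z$ in $T$ with probability $1$.*
2. *If $\varphi$ is unsatisfiable, every voting tree with at most $2^{m^{1-\eta}}$ leaves elects $z$ in $T$ with probability at most $m^{-\xi}$.*

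*Proof.* Let $q$ be the least power of two that is at least $\max(8,V,M+1)$. Put
$$K=\lceil5/\eta\rceil,\qquad r=q^K,\qquad L=q(r+1)(M+1).$$
Let $B_0$ consist of $s$ followed by $s'$, with $C_0=\{s\}$. Let $B_{L+1}$ have $q$ members, and let $C_{L+1}=\{z\}$ for an independent uniform $z\in B_{L+1}$. The sampler outputs the layered tournament and $z$. Lemma 1 supplies the three voters.

We have $m=2+q+2qVL\le q^{K+5}$. Hence $m^{1-\eta}\le r$, and $2/q\le m^{-\xi}$ for $\xi=1/(2K+10)$.

Suppose $\varphi$ is satisfiable, and fix an assignment satisfying $\psi$. List the false literals of all layers, then $s'$, then $s$, then the true literals by layer and variable, and finally $B_{L+1}$ in its order.

The alternative $s'$ beats every literal, and $s$ beats $s'$. So the incumbent is in $C_0$ when the true literals begin. An incumbent in $C_{i-1}$ survives until it meets the first true literal of $C_i$, and this literal beats the remaining true literals of its layer. In the same way, $z$ takes over in the last layer and wins.

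Suppose $\varphi$ is unsatisfiable. Let $|t|\le2^r$, and let $\lambda$ be the least level of a leaf of $t$.

- If $\lambda=0$, Lemma 3 with $j=0$ and $w=L$ shows that $z$ wins with probability at most $2/q$.
- If $1\le\lambda\le L$, then $z$ can win only if the earliest leaf label is open. By (D1), this has probability at most $1/q$.
- If $\lambda=L+1$, the winner is a fixed alternative, which equals $z$ with probability $1/q$. ∎

## Learnability of Small Voting Trees with Queries

The agenda in Theorem 1 depends on the satisfying assignment, so the reduction cannot answer queries about it. We now construct a rule whose short description uses a satisfying assignment, but whose winner never depends on which assignment is used.

**Theorem 2.** *There is an algorithm that takes a 3-CNF formula $\varphi$ and an integer $r\ge1$, runs in time polynomial in $|\varphi|$ and $r$, and outputs the following: an integer $n$ polynomially bounded in $|\varphi|$ and $r$, a compressed tree representing a rule $F$, and a circuit that samples a distribution $D$ on tournaments induced by three voters. These satisfy:*

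1. *If $\varphi$ is satisfiable, some voting tree with at most $n$ leaves agrees with $F$ on all tournaments.*
2. *If $\varphi$ is unsatisfiable, every voting tree $t$ with at most $2^r$ leaves has $\Pr_{T\sim D}[t(T)=F(T)]\le\frac12+2^{-r}$.*

Taking $r=|\varphi|$ gives $r\ge n^\kappa$ for a constant $\kappa>0$, which is the gap stated in the abstract. The proof requires four lemmas, two for each part.

### The Distribution

Put
$$q=4,\quad w=4(r+1)(M+1),\quad k=5r+3,\quad \Delta=kw,\quad L=r(2\Delta+1).$$
Let $B_0=\{s\}$, $B_{L+1}=C_{L+1}=\{e\}$ and $B=B_{\le L}$. With three new alternatives, let $A=B\cup\{e,a,b,c\}$. A tournament on $A$ is *framed* if
$$a\succ b,\qquad b\succ z\succ a\ \text{ for all } z\in B\cup\{c\},\qquad c\succ e\succ b .$$

For clauses $\omega=(C_1,\dots,C_L)$, let $T_\omega$ be the framed tournament that is layered on $B\cup\{e\}$ with $C_0=\{s\}$, and in which $e\succ a$ and $c$ beats all of $B$. For $0\le h\le L$, obtain $T^h_\omega$ from $T_\omega$ by letting $C_h$ beat $C_{h+1}$. In particular, $T^0_\omega$ is layered on $B\cup\{e\}$ with $C_0=\emptyset$.

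The distribution $D$ picks $\omega$ uniformly, and returns $T_\omega$ or $T^0_\omega$ with equal probability. Both are induced by three voters. Keep the rankings of Lemma 1 on $B\cup\{e\}$, and extend them to
$$a,b,c,[B\cup\{e\}];\qquad c,[B\cup\{e\}],a,b;\qquad e,b,c,[B],a .$$

### The Target Rule

In a framed tournament, read $a$ as true and $b$ as false. For trees with winners in $\{a,b\}$, the tree $t\cdot t'$ computes disjunction and $t\cdot cab$ computes negation. Boolean formulas can therefore be evaluated with $O(1)$ extra leaves per gate. If the winner of $t$ lies in $B\cup\{e\}$, then $t\cdot bcab$ elects $b$ when that winner is $e$, and $a$ otherwise.

For literals in one layer, write $u<v$ if the variable of $u$ has the smaller number.

**Definition 3.** In an arbitrary tournament on $A$, a clause $C\subseteq B_i$ is *regular* if:

- **(R1)** Whenever $u<v$ in $B_i$ and exactly one of them is in $C$, we have $u\succ v$.
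- **(R2)** Each $z\in B_{<i}$ beats all of $C$ or loses to all of $C$. We write $C^-$ for the set of those that lose.
- **(R3)** If $z\in C^-$, $v\in B_i\setminus C$, and $v<u$ for some $u\in C$, then $z\succ v$.

Put $H_L=\{z\in B:e\succ z\}$. For $i=L,\dots,1$, require that $H_i$ be a regular clause of layer $i$, and put $H_{i-1}=H_i^-$. The tournament is *accepted* if all these requirements hold and $H_0=\{s\}$.

In both $T_\omega$ and $T^0_\omega$, the clauses $C_1,\dots,C_L$ are regular and $H_i=C_i$ for all $i$. Hence $T_\omega$ is accepted and $T^0_\omega$ is not.

**Lemma 4.** *There is a tree $X_0$, computable in compressed form in polynomial time, that elects $a$ in every accepted framed tournament and $b$ in every other framed tournament. If $\varphi$ is satisfiable, some tree $X_1$ with $O(LMm^3)$ leaves has the same behavior on framed tournaments.*

*Proof.* All tournaments in this proof are framed. Given sequences of challengers $W_1,\dots,W_L$, define, for $0\le i\le L$,
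$$E_i=\{z\in B_{\le i}:\ z\cdot W_{i+1}\cdots W_L\cdot e\text{ elects }e\}.$$
Call $W_1,\dots,W_L$ a *relay* if, in every framed tournament and for every $i\ge1$:

- **(a)** each challenger in $W_i$ is won by a member of $B_i\cup\{a\}$;
- **(b)** if $E_i$ is a regular clause of layer $i$, then $E_{i-1}=E_i^-$.

Since $a$ loses to all of $B$, (a) implies that $z\cdot W_i$ has its winner in $B_{\le i}$ for $z\in B_{<i}$. Moreover, $z\in E_{i-1}$ exactly when that winner is in $E_i$.

*From a relay to a tree.* We have $E_L=H_L$. By (b) and downward induction, a tournament is accepted exactly when each $E_i$ with $i\ge1$ is a regular clause of layer $i$, and $s\in E_0$.

For a tree $t$ with leaves in $B_{\le i}$, define the *test*
$$[t]_i=t\cdot W_{i+1}\cdots W_L\cdot e\cdot bcab\cdot cab .$$
It elects $a$ if the winner of $t$ is in $E_i$, and $b$ otherwise.

Fix a clause $C$ of layer $i$. The statement $E_i=C$ is a conjunction of tests $[z]_i$ and their negations. Given $E_i=C$, the test $[u\cdot v]_i$ says whether $u\succ v$, for $u\in C$ and $v\in B_{\le i}\setminus C$. Such tests express (R1), (R2) and membership in $C^-$.

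Given also (R1) and (R2), take $z,v,u$ as in (R3). Then $v\succ u\succ z$, so $[z\cdot v\cdot u]_i$ says whether $z\succ v$. Thus "$E_i=C$ and $C$ is regular" is a formula of size $O(m^2)$ in the tests.

Take the disjunction over the $4M$ clauses, the conjunction over $i$, and the conjunction with $[s]_0$. This expresses acceptance by a formula of size $O(LMm^2)$ in the tests, and the Boolean gates turn it into a tree.

*A relay that always exists.* For $i=L,\dots,1$, let $W_i$ consist of one challenger $U_i$, the product over $u\in B_i$ of the trees $[u]_i\cdot u\cdot a$. This uses only $W_{i+1},\dots,W_L$.

The factor for $u$ elects $u$ if $u\in E_i$, and $a$ otherwise. So $U_i$ elects a member of $E_i\cap B_i$, or $a$ if that set is empty. This gives (a), and (b) follows from (R2). Storing each $U_i$ once gives a compressed tree $X_0$ of polynomial size.

*A short relay.* Given an assignment satisfying $\psi$, let $W_i$ list the true literals of layer $i$ by variable. Then (a) holds. For (b), let $E_i=C$ be regular and $z\in B_{<i}$.

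If $z$ beats all of $C$, then in $z\cdot W_i$ the incumbent never enters $C$. Indeed, a challenger from $C$ loses to $z$, and by (R1) it loses to every earlier literal outside $C$.

If $z\in C^-$, then by (R3) it survives until the first true literal of $C$, which beats it. By (R1), the incumbent then stays in $C$.

Hence $E_{i-1}=C^-$. Each test now has $O(m)$ leaves, which gives $X_1$. ∎

A query need not be framed, and on such a query $X_1$ could reveal the assignment. The next lemma removes this dependence.

**Lemma 5.** *There is a tree $G$ with the following property. For every tree $X$ whose winner lies in $\{a,b\}$ in all framed tournaments, there is a tree $X'$ with $O(m|X|+m^3)$ leaves that agrees with $X$ on framed tournaments and with $G$ on all others. A compressed form of $X'$ is computable in polynomial time from one of $X$.*

*Proof.* Let $x,y,z$ be distinct. If $x\succ y\succ z\succ x$, the word $zxy$ sends the incumbent $x$ to $y$, and the incumbent $y$ to $x$. Otherwise it sends both to the same alternative: the top one if the triple is transitive, and $y$ if it is the opposite cycle.

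Let $\sigma$ be the concatenation of the words $zab\,zab$ over all $z\in B\cup\{c\}$, followed by $c\,ebc\,ab$. Apply $\sigma$ to the pair of incumbents $(a,b)$.

The first part merges the pair unless $a\succ b\succ z\succ a$ for all these $z$, in which case it returns $(a,b)$. The letter $c$ then gives $(c,b)$. The word $ebc$ merges this pair unless $c\succ e\succ b$, in which case it gives $(b,c)$. Finally $ab$ gives $(a,b)$. So $\sigma$ fixes $(a,b)$ in framed tournaments and merges it in all others.

For each $z\in A$ there is a word $\tau_z$ that sends $(a,b)$ to $(z,b)$ in every framed tournament. Take $\tau_a$ empty, $\tau_b=cb$, $\tau_e=cab\,ceb$, and $\tau_z=z$ for $z\in B\cup\{c\}$. Put
$$P_z=a\cdot\sigma\tau_z,\qquad Q_z=b\cdot\sigma\tau_z .$$
Enumerate $A$ as $z_1,\dots,z_m$. Let $G_i=Q_{z_1}\cdots Q_{z_i}$ and $G=G_m$. Obtain $\hat X$ from $X$ by replacing each leaf $z$ with $P_z$, and let
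$$X'=\hat X\cdot G_1\cdot G_2\cdots G_m .$$
Each $P_z$ and $Q_z$ has $O(m)$ leaves, which gives the bounds on size and time.

In a framed tournament, $P_z$ elects $z$ and every $G_i$ elects $b$. So $X'$ agrees with $X$.

In any other tournament, $P_{z_i}$ and $Q_{z_i}$ have the same winner $y_i$. The winner $g_i$ of $G_i$ equals or beats $y_i$, and for $i>1$ it equals or beats $g_{i-1}$. The winner of $\hat X$ is some $y_p$. Hence, for some $i\le p$, the incumbent after the challenger $G_i$ is $g_i$. From then on the incumbents are $g_{i+1},\dots,g_m$, so $X'$ agrees with $G$. ∎

### The Lower Bound

Lemma 3 does not apply directly to trees over $A$. Such trees can use $a$, $b$ and $c$ to test which literals are open and then play them, as $X_0$ does. We show that this strategy requires exponential size, because testing a layer requires rising through all the layers above it.

**Definition 4.** Given $\omega$, an *$h$-ascent* in a tree is an upward path $v_0,\dots,v_l$ whose values in $T_\omega$ are as follows: that of $v_0$ is in $B_{\le h}$, those of $v_1,\dots,v_{l-1}$ are in $B$, and that of $v_l$ is $e$.

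**Lemma 6.** *Let $t$ be a tree over $A$ and $0\le h\le L$. There is a tree $t^h$, determined by $t$ and $C_{h+1},\dots,C_L$, with $|t^h|\le|t|$, that is either a single leaf from $\{a,b,c\}$ or a tree over $B\cup\{e\}$. Whenever $t$ has no $h$-ascent:*

1. *$t(T_\omega)=t^h(T_\omega)$;*
2. *either $t(T^h_\omega)\in B_{\le h}$ or $t(T^h_\omega)=t(T_\omega)$.*

*Proof.* In $T^h_\omega$, every member of $B_{\le h}$ loses to $b$ and $c$, and beats all other alternatives outside $B_{\le h}$. Matches outside $B_{\le h}$ depend only on $C_{h+1},\dots,C_L$. Let $Z$ be the set of nodes whose value in $T^h_\omega$ lies in $B_{\le h}$. By induction from the leaves, these clauses determine $Z$, as well as the $T^h_\omega$-values of all nodes outside $Z$.

We define a tree $v^h$ for every node $v$. If $v\notin Z$ or $v$ is a leaf, then $v^h$ is a single leaf carrying its $T^h_\omega$-value. Otherwise $v$ has a child $v_1\in Z$, and the $T^h_\omega$-value of its other child $v_2$ is neither $b$ nor $c$. Put $v^h=v_1^h$ if that value is $a$, and $v^h=v_1^h\cdot v_2^h$ if not. Let $t^h$ be the tree of the root. It has the stated form and size.

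Assume there is no $h$-ascent. We prove two statements together by induction.

- If $v\notin Z$, it has the same value in $T_\omega$ and $T^h_\omega$.
- If $v\in Z$, its $T_\omega$-value is $v^h(T_\omega)$. Moreover, $v$ ends an upward path whose $T_\omega$-values all lie in $B$, the first of them in $B_{\le h}$.

Both are clear for leaves. If neither child of $v$ is in $Z$, the match at $v$ has the same players and the same result in both tournaments.

Now let $v_1\in Z$. If $v_2\notin Z$ has value $b$ or $c$, it wins the match in both tournaments, and $v\notin Z$. If it has value $a$, it loses in both, and $v$ inherits the second statement from $v_1$.

In the remaining cases $v\in Z$, and its $T_\omega$-value is $v^h(T_\omega)\in B\cup\{e\}$. This value cannot be $e$, or the path ending at $v_1$ would extend to an $h$-ascent. So that path extends to $v$ within $B$. Applying the two statements at the root proves the lemma. ∎

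**Lemma 7.** *If $\varphi$ is unsatisfiable and $t$ is a tree over $A$ with $|t|\le2^r$, then $t$ has a $0$-ascent with probability at most $2^{-r}$.*

*Proof.* With our parameters, the bound in Lemma 3 is $1/2$. Applying that lemma to $k$ consecutive blocks of $w$ layers gives $k$ independent events, and hence the following.

> (∗) Let $0\le j\le L-\Delta$. Fix a tree over $B\cup\{e\}$ with at most $2^r$ leaves, one of them in $B_{\le j}$. Conditioned on any values of $C_{j+\Delta+1},\dots,C_L$, its winner in $T_\omega$ has level greater than $j+\Delta$ with probability at most $2^{-k}$.

For $0\le\rho\le r$, put $h_\rho=L-\rho(2\Delta+1)$. Let $\Gamma_\rho$ be the event that some subtree of $t$ with at most $2^\rho$ leaves has an $h_\rho$-ascent. The event $\Gamma_0$ is impossible, and $\Gamma_r$ is the event in the lemma. Fix $\rho\ge1$, put $h=h_{\rho-1}$, and condition on $C_{h+1},\dots,C_L$.

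A *trial* consists of an upward path in $t$, a number $j\in\{h-2\Delta-1,\ h-\Delta\}$, and a leaf label $y\in B_{\le j}$ of $t$. If the challengers of the path are $S_1,\dots,S_l$, form the tree $y\cdot S_1^h\cdots S_l^h$ and omit the factors that are single leaves $a$, $b$ or $c$. The trial *succeeds* if the winner of this tree in $T_\omega$ has level greater than $j+\Delta$.

This tree is fixed by the conditioning and has at most $2^r$ leaves. Since $j\ge0$ and $j+\Delta\le h$, statement (∗) shows that each trial succeeds with probability at most $2^{-k}$. There are at most $(2^{r+1})^2\cdot2\cdot2^r=2^{3r+3}$ trials.

We claim that some trial succeeds whenever $\Gamma_\rho$ occurs and $\Gamma_{\rho-1}$ does not. Take an $h_\rho$-ascent $v_0,\dots,v_l$ in a subtree with at most $2^\rho$ leaves. Its challengers are disjoint, so at most one of them has more than $2^{\rho-1}$ leaves. Call it *large*.

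Every other challenger $S$ has no $h$-ascent, so $S(T_\omega)=S^h(T_\omega)$ by Lemma 6. No challenger of an ascent is won by $b$ or $c$, and those won by $a$ leave the incumbent unchanged. Therefore, along any part of the ascent that avoids the large challenger, replacing each $S$ by $S^h$ and omitting the factors $a$ preserves the incumbents.

If no challenger is large, the whole ascent gives a successful trial with $j=h-2\Delta-1$. Otherwise, let the large challenger be met between $v_{p-1}$ and $v_p$.

- If the value of $v_{p-1}$ has level greater than $h-\Delta-1$, then $v_0,\dots,v_{p-1}$ gives a successful trial with $j=h-2\Delta-1$.
- If not, the value of $v_p$ has level at most $h-\Delta$ by (L2). Then $v_p,\dots,v_l$ gives a successful trial with $j=h-\Delta$.

In each case $y$ is the value of the first node of the path. This proves the claim. Summing over $\rho$,
$$\Pr[\Gamma_r]\le r\,2^{3r+3-k}\le2^{-r}.\qquad ∎$$

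*Proof of Theorem 2.* Let $F$ be the rule of the tree $X_0'$ given by Lemmas 4 and 5. Its compressed form is computable in polynomial time.

Suppose $\varphi$ is satisfiable. The trees $X_0'$ and $X_1'$ agree on framed tournaments by Lemma 4, and both agree with $G$ on all others. So $X_1'$ represents $F$. It has at most $n$ leaves, where $n$ is a suitable constant times $LMm^4$.

Suppose $\varphi$ is unsatisfiable, and let $|t|\le2^r$. We have $F(T_\omega)=a$ and $F(T^0_\omega)=b$. If $t$ has no $0$-ascent, part 2 of Lemma 6 shows that $t(T^0_\omega)$ is either $s$ or $t(T_\omega)$. In both cases $t$ errs on at least one of the two tournaments. By Lemma 7, it agrees with $F$ with probability at most $\frac12+2^{-r}$. ∎

### Consequences for Learning

**Corollary 1.** *An efficient tree learner with queries exists if and only if NP = RP. Moreover, each of the following implies NP = RP:*

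1. *a polynomial-time tree learner with $\delta=1/3$ and $\epsilon=\frac12-1/p(n)$, for some polynomial $p$, even if it has queries and its input includes a compressed tree for the target;*
2. *a polynomial-time tree learner without queries, with $\delta=1/3$ and any fixed $\epsilon<1$, even if it only has to work when the target is an agenda.*

*Proof.* For part 1, apply Theorem 2 with $r=|\varphi|$. Run the learner up to its time bound, using the compressed tree to label examples and answer queries. If it outputs no tree, reject. Otherwise, estimate the agreement of its tree with $F$ on fresh samples from $D$.

If $\varphi$ is satisfiable, the agreement is at least $\frac12+1/p(n)$ with probability at least $2/3$. If $\varphi$ is unsatisfiable and large enough, the output has at most $2^r$ leaves, so the agreement is at most $\frac12+2^{-r}\le\frac12+1/(2p(n))$. Polynomially many samples distinguish these cases. Hence NP ⊆ BPP, and so NP = RP. Part 2 follows in the same way from Theorem 1 with $\eta=1/2$.

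Conversely, finding a tree with at most $n$ leaves that is consistent with a training set is an NP search problem. If NP = RP, it can be solved in randomized polynomial time. By the sample bound in the Preliminaries, this gives an efficient learner. ∎

## Conclusions

Small voting trees can be learned from few examples, but an efficient distribution-free learner that outputs voting trees exists only if NP = RP. The obstacle remains when the learner has a complete compressed description of the target, and it is not removed by a free choice of shape, by any polynomial increase in size, or by a weak accuracy requirement.

Our theorems concern worst-case distributions and outputs written out as trees. They do not rule out efficient learning under particular distributions, or with compressed trees as hypotheses. They also leave a quantitative question. Without queries, the hardness extends to trees with $2^{m^{1-\eta}}$ leaves for a target with $m$ leaves, whereas with queries our exponent $\kappa$ is a small constant. We do not know whether the size gap with queries can be raised to $2^{n^{1-\eta}}$.
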